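\documentclass[a4paper,11pt]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{bm}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corl}{Corollary}
\newtheorem{thrm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{\textsc{An Exchange Approach to the Linear Regions of Neural Network Layers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ReLU or leaky ReLU layer with $n$ inputs and $m$ outputs has at most
$\min\{2^m, \sum_{j=0}^n \binom{m}{j}\}$ linear regions, with equality in
general position. Charisopoulos and Maragos~\cite{ChMa18} derived this from the
face numbers of zonotopes, and the classical proof solves a recurrence in $m$
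and $n$. We obtain the bound and its tightness together from one operation:
the choice between the two sides of a hyperplane is exchanged for the choice
between imposing its equation and ignoring it. Applied once to each unit, this
turns linear regions into linearly independent sets of weight vectors. No
recurrence, induction on the dimension or perturbation is involved. We also give
a short proof of the sharp maxout bound of Mont\'ufar, Ren and
Zhang~\cite{MRZ22}, which implies the maxout bound of~\cite{ChMa18}.
\end{abstract}

\section{Introduction}
A layer of rectifier or maxout units computes a piecewise linear map, and the
number of its pieces is a standard measure of what the layer can
express~\cite{MPC14}. The main result of Charisopoulos and
Maragos~\cite[Proposition~5]{ChMa18} bounds this number, for ReLU and leaky ReLU
layers, by $\min\{2^m, \sum_{j=0}^n \binom{m}{j}\}$, and states that general
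position gives equality. The sum counts the sets of at most $n$ units, which
suggests converting regions into such sets directly.

This paper has two parts:
\begin{enumerate}
  \item We carry out that conversion one unit at a time
  (Proposition~\ref{prop:relu}). The argument reduces to a table with three
  rows. Apart from linear algebra, it uses only that an affine function maps a
  nonempty, relatively open convex set onto a point or an open interval.
  \item We determine the largest number of linear regions of a maxout layer
  using Helly's theorem and a triangular matrix
  (Proposition~\ref{prop:maxout}). The first part does not depend on this one.
\end{enumerate}
The bounds themselves are known; our contribution is the proofs.

\subsection{Notation and terminology}
Vectors are set in bold, $[m] := \{1, \dots, m\}$, and $\|\cdot\|$ is the
Euclidean norm. The symbol $\ind{E}$ equals $1$ if $E$ holds and $0$ otherwise.
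A \textit{flat} is an affine subspace of $\R^n$. Intervals may be unbounded,
empty products equal $1$, and the empty family of vectors is linearly
independent.

\subsection{Related Work}
The regions of a rectifier layer are those of a hyperplane arrangement, and their
count goes back to Schl\"afli~\cite{Sch01} and Buck~\cite{Buck43}. The simplest
earlier proofs that we know are the two in~\cite[Section~6.1]{Mat02}. One deletes
a hyperplane and counts the regions induced on it. The other matches regions with
their lowest vertices and counts the remaining regions on an auxiliary
hyperplane. Both use induction on the dimension. The formula also follows from
Zaslavsky's theorem~\cite{Zas75}, or from projecting a generic point onto each
region~\cite{LoPa18,Kab20}. The tropical proof in~\cite{ChMa18} passes to Newton
polytopes and invokes the face bounds of~\cite{GriStu93}.

Learning theory offers another route~\cite{GaWe94}. The sign patterns of an
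arrangement shatter exactly the independent sets of
hyperplanes~\cite[Theorem~8.6]{Mor12}, so Pajor's form of the Sauer--Shelah
lemma~\cite{Paj85} yields the inequality $\Nc \leq \Ic$ below. Lawrence's theorem
on the closed orthants that meet a convex set~\cite{Law83,BCDK26} is a related
exact statement. Our exchange borrows the idea of modifying one coordinate at a
time from the shifting proofs of the Sauer--Shelah lemma~\cite{Alon83,Fra83}. It
shares with the deletion proof the fact that a hyperplane cuts a convex set into
at most two pieces. We are not aware of an earlier appearance of the argument in
this form, although for so old a theorem we cannot rule one out.

The sharp maxout bound is due to Mont\'ufar, Ren and
Zhang~\cite[Theorem~3.6]{MRZ22}. Their proof extends counting formulas of
Zaslavsky and Weibel and uses the Adiprasito--Sanyal upper bound theorem for
Minkowski sums. Ours combines three existing ideas. Regions are ordered by
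distance, as in~\cite{LoPa18}. A nearest point is determined by few constraints,
as in the compression scheme of~\cite{DSS14}. The count is then made by linear
independence, as in the Sauer-type bounds of~\cite{SSYZ12,HMMS26}; the function
space we use appears in~\cite{HMMS26}.

\section{Background}
\subsection{Layers and their linear regions}
A \textit{maxout unit} of rank $k_i$ is a function
$h_i = \max_{c \in [k_i]} \ell_{i,c}$ whose terms $\ell_{i,c} : \R^n \to \R$ are
affine. A \textit{layer} is a map $(h_1, \dots, h_m) : \R^n \to \R^m$ made of
such units.
\begin{defn}
  The \textbf{linear regions} of a piecewise linear map are the connected
  components of the set of points near which the map is affine.
\end{defn}
We write $\Nc$ for the number of linear regions of a layer. For completeness, we
verify their usual description by activation patterns.
\begin{lem} \label{lem:patterns}
  If no unit has a repeated term, the linear regions of a layer are the nonempty
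  sets among
  \[
    R_{\bm{a}} := \{ \bm{x} : \ell_{i,a_i}(\bm{x}) > \ell_{i,c}(\bm{x})
    \text{ for all $i$ and all $c \neq a_i$} \},
    \qquad \bm{a} \in [k_1] \times \dots \times [k_m].
  \]
\end{lem}
\begin{proof}
  If a single term of $h_i$ is maximal at $\bm{x}$, then $h_i$ equals it near
  $\bm{x}$. Conversely, let $h_i$ be affine near $\bm{x}$ and let $\ell_{i,c}$ be
  maximal at $\bm{x}$. Then $h_i - \ell_{i,c}$ is nonnegative, affine near
  $\bm{x}$ and zero at $\bm{x}$, so it vanishes near $\bm{x}$. This can hold for
  only one $c$. Hence the layer is locally affine exactly on the union of the
  sets $R_{\bm{a}}$, which are open, convex and disjoint.
\end{proof}

A \textit{rectifier layer} has units
\[
  h_i = \max(\ell_i, \alpha \ell_i), \qquad
  \ell_i(\bm{x}) = \bm{w}_i^\top \bm{x} + b_i,
\]
where $\alpha = 0$ for ReLU and $0 < \alpha < 1$ for leaky ReLU. If no $\ell_i$
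is identically zero, Lemma~\ref{lem:patterns} says that $\Nc$ counts the
solvable systems obtained by choosing $\ell_i > 0$ or $\ell_i < 0$ for each $i$.

\subsection{Elements of Linear \& Convex Geometry}
\begin{defn} \label{defn:position}
  In a rectifier layer, a set $S \subseteq [m]$ is \textbf{independent} if the
  family $(\bm{w}_i)_{i \in S}$ is linearly independent. The layer is
  \textbf{transversal} if $\{i : \ell_i(\bm{x}) = 0\}$ is independent for every
  $\bm{x} \in \R^n$. It is in \textbf{general position} if any $n + 1$ or fewer
  of the vectors $(b_i, \bm{w}_i)$, and any $n$ or fewer of the vectors
  $\bm{w}_i$, are linearly independent.
\end{defn}
The last condition spells out the tightness hypothesis of~\cite{ChMa18}: the
Newton polytope of $h_i$ is a segment with direction $(b_i, \bm{w}_i)$, and its
projection to the last $n$ coordinates has direction $\bm{w}_i$.

We quote one theorem, which is used only for maxout layers.
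\begin{thrm}[Helly; see {\cite[Section~1.3]{Mat02}}] \label{thrm:helly}
  If finitely many convex sets in $\R^n$ have no common point, then some $n + 1$
  or fewer of them have no common point.
\end{thrm}

\section{Counting the linear regions of a layer}
\subsection{Tight bounds for ReLU layers}
\begin{prop} \label{prop:relu}
  Consider a ReLU or leaky ReLU layer with $n$ inputs and $m$ outputs, and let
  $\Ic$ be the number of its independent sets. Then
  \begin{equation} \label{eq:relu}
    \Nc \;\leq\; \Ic \;\leq\; \sum_{j=0}^n \binom{m}{j}
    \;=\; \min\left( 2^m, \sum_{j=0}^n \binom{m}{j} \right).
  \end{equation}
  If the layer is transversal, then $\Nc = \Ic$. If it is in general position,
  equality holds throughout.
\end{prop}
\begin{proof}
  Units with $\ell_i \equiv 0$ affect neither $\Nc$ nor $\Ic$, so we ignore them.
  Offer each unit $i$ one of two menus:
  \[
    \mathrm{A}: \quad \ell_i > 0 \ \text{ or } \ \ell_i < 0,
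    \qquad\qquad
    \mathrm{B}: \quad \ell_i = 0 \ \text{ or \ no condition}.
  \]
  Call a system of such conditions \textit{admissible} if it has a solution and
  the units contributing equations form an independent set. Count the admissible
  ways of choosing one option per unit. If every unit has menu A, the count is
  $\Nc$. If every unit has menu B, it is $\Ic$, because independent equations
  always have a solution.

  Now exchange A for B, one unit at a time. When unit $i$ has its turn, fix the
  choices of all other units. We may assume that they form an admissible system,
  since otherwise neither menu completes them to one. Let $S$ index their
  equations and let $K$ be their solution set. The set $K$ is nonempty, convex,
  and open in the flat defined by these equations. So $\ell_i(K)$ is an open
  interval if $S \cup \{i\}$ is independent, and a single point if it is not.
  The admissible options for unit $i$ are therefore:
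  \begin{center}
    \begin{tabular}{l | c | c}
      $\ell_i(K)$ & menu A & menu B \\ \hline
      is an open interval containing $0$ & both & both \\
      does not contain $0$ & exactly one & only ``no condition'' \\
      equals $\{0\}$ & neither & only ``no condition'' \\ \hline
    \end{tabular}
  \end{center}
  No exchange lowers the count, so $\Nc \leq \Ic$. In the last row, all the
  functions indexed by the dependent set $S \cup \{i\}$ vanish on $K$. This cannot
  happen in a transversal layer, so there $\Nc = \Ic$.

  The rest of~\eqref{eq:relu} holds because an independent set is a subset of
  $[m]$ with at most $n$ elements. In general position all such subsets are
  independent. The layer is then also transversal: the vectors $(b_i, \bm{w}_i)$
  with $\ell_i(\bm{x}) = 0$ lie in the $n$-dimensional space orthogonal to
  $(1, \bm{x})$, so there are at most $n$ of them.
\end{proof}

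As an illustration, take $n = 1$, $\ell_1(x) = x$ and $\ell_2(x) = x - 1$, and
denote the four options by $+, -, 0, *$. The two exchanges change the list of
admissible systems as follows:
\[
  \{ (-,-), (+,-), (+,+) \} \;\to\;
  \{ (0,-), (*,-), (*,+) \} \;\to\;
  \{ (0,*), (*,0), (*,*) \}.
\]
The three regions have become the independent sets $\{1\}$, $\{2\}$ and
$\emptyset$.

\paragraph{What has been removed?}
Compared with~\cite{ChMa18}, the proof needs no polytope duality, no count of
upper and lower hulls, and no imported formula for the faces of a zonotope. The
deletion proof is already short, so the saving there is smaller. That proof
identifies the regions cut by a hyperplane with the regions of an induced
arrangement in $\R^{n-1}$, checks for the equality case that this arrangement
inherits general position, and then solves a recurrence in two parameters from
its boundary values and Pascal's rule. None of these steps occurs above. The
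layer and the space $\R^n$ stay fixed, one comparison is repeated $m$ times, and
the binomial sum enters only as a number of subsets. Compared with the route
through shattering, no separate combinatorial lemma is needed, and tightness
comes from the same table as the bound.

\medskip
The convolutional bound~\cite[Corollary~2]{ChMa18} is a special case.
\begin{corl}
  Consider a single-channel ReLU or leaky ReLU convolutional layer on
  $d \times d$ images, with a $k \times k$ filter, padding $p$ and stride $1$.
  With $M := (d - k + 2p + 1)^2$, it has at most
  $\min\bigl( 2^M, \sum_{j=0}^{d^2} \binom{M}{j} \bigr)$ linear regions.
\end{corl}
\begin{proof}
  This is a rectifier layer with $d^2$ inputs and $M$ outputs.
\end{proof}

\subsection{Tight bounds for Maxout layers}
A maxout unit need not bend along a single hyperplane, so we use a different
argument. We order the regions so that each can be told apart from all earlier
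ones by inspecting at most $n$ units.

\begin{prop}[Mont\'ufar, Ren and Zhang~\cite{MRZ22}] \label{prop:maxout}
  A layer with $n$ inputs and maxout units of ranks $k_1, \dots, k_m$ satisfies
  \begin{equation} \label{eq:maxout}
    \Nc \leq \sum_{S \subseteq [m], \, |S| \leq n} \ \prod_{i \in S} (k_i - 1).
  \end{equation}
  For all $n, k_1, \dots, k_m \geq 1$, some layer attains this bound.
\end{prop}
\begin{proof}
  Deleting repeated terms does not increase the right-hand side, so we may apply
  Lemma~\ref{lem:patterns}. Let
  $\Ac := \{\bm{a} : R_{\bm{a}} \neq \emptyset\}$, so that $\Nc = |\Ac|$. Define
  the closed convex sets
  \[
    C_{i,c} := \{ \bm{x} : \ell_{i,c}(\bm{x}) \geq \ell_{i,c'}(\bm{x}) +
    \varepsilon \text{ for all } c' \neq c \}, \qquad
    P_{\bm{a}} := \bigcap_{i=1}^m C_{i,a_i} \subseteq R_{\bm{a}},
  \]
  with $\varepsilon > 0$ so small that $P_{\bm{a}} \neq \emptyset$ for all
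  $\bm{a} \in \Ac$. Let $\bm{p}_{\bm{a}}$ be the unique point of $P_{\bm{a}}$
  nearest to the origin. These points are distinct. Order $\Ac$ by increasing
  $\|\bm{p}_{\bm{a}}\|$, breaking ties arbitrarily.

  The set
  $B_{\bm{a}} := \{\bm{x} : \|\bm{x}\| \leq \|\bm{p}_{\bm{a}}\|\} \setminus
  \{\bm{p}_{\bm{a}}\}$ is a ball with an extreme point removed, so it is convex,
  and it misses $P_{\bm{a}}$. By Theorem~\ref{thrm:helly}, some $n + 1$ or fewer
  of the sets $B_{\bm{a}}, C_{1,a_1}, \dots, C_{m,a_m}$ have no common point.
  One of them must be $B_{\bm{a}}$, as the others all contain
  $\bm{p}_{\bm{a}}$. Thus $B_{\bm{a}}$ misses
  $\bigcap_{i \in S_{\bm{a}}} C_{i,a_i}$ for some $S_{\bm{a}} \subseteq [m]$ with
  $|S_{\bm{a}}| \leq n$. Define a real function on $\Ac$ by
  \[
    f_{\bm{a}}(\bm{z}) := \prod_{i \in S_{\bm{a}}} \ind{z_i = a_i}.
  \]
  Then $f_{\bm{a}}(\bm{a}) = 1$. If $\bm{z}$ precedes $\bm{a}$, then
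  $\bm{p}_{\bm{z}} \in B_{\bm{a}}$, so $\bm{p}_{\bm{z}} \notin C_{i,a_i}$ for
  some $i \in S_{\bm{a}}$. This forces $z_i \neq a_i$ and
  $f_{\bm{a}}(\bm{z}) = 0$. The matrix $(f_{\bm{a}}(\bm{z}))$ is therefore
  triangular with unit diagonal, and the $\Nc$ functions $f_{\bm{a}}$ are
  linearly independent. Substituting
  $\ind{z_i = 1} = 1 - \sum_{c=2}^{k_i} \ind{z_i = c}$ shows that they lie in the
  span of the products
  \[
    \prod_{i \in S} \ind{z_i = c_i}, \qquad |S| \leq n, \quad 2 \leq c_i \leq k_i.
  \]
  Counting these products gives~\eqref{eq:maxout}.

  For tightness we use the parallel hyperplanes
  of~\cite[Proposition~3.4]{MRZ22}. Take $\bm{w}_1, \dots, \bm{w}_m \in \R^n$,
  any $n$ or fewer of which are linearly independent. Form a ReLU layer with $m$
  groups of units, where group $i$ has $k_i - 1$ units of weight $\bm{w}_i$. The
  equations of a dependent set are solvable only if the biases satisfy a
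  nontrivial linear relation. Hence a bias vector outside finitely many
  hyperplanes makes the layer transversal. An independent set consists of one
  unit from each of at most $n$ groups, so by Proposition~\ref{prop:relu} the
  number of regions equals the right-hand side of~\eqref{eq:maxout}.

  Let $h_i$ be the sum of the ReLUs in group $i$. It is the maximum, over
  $0 \leq j \leq k_i - 1$, of the sum of the $j$ affine functions in the group
  with the largest biases, so it is a maxout unit of rank $k_i$. A sum of convex
  functions is affine on a ball exactly when each summand is. Therefore
  $(h_1, \dots, h_m)$ has the same linear regions as the ReLU layer.
\end{proof}

This implies~\cite[Corollary~3]{ChMa18}, where the last sum below carries an
additional factor of $2$.
\begin{corl}
  A layer with $n$ inputs and $m$ maxout units of rank $k$ has at most
  \[
    \sum_{j=0}^n \binom{m}{j} (k-1)^j \leq
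    \min\left( k^m, \sum_{j=0}^n \binom{m k(k-1)/2}{j} \right)
  \]
  linear regions, and so does any linear combination of its units.
\end{corl}
\begin{proof}
  The left-hand side is the bound~\eqref{eq:maxout}. It is at most $k^m$ by the
  binomial theorem, and
  $\binom{m}{j}(k-1)^j \leq \binom{m(k-1)}{j} \leq \binom{mk(k-1)/2}{j}$.
  A linear combination of the units is affine on each region of the layer. These
  regions are connected and their union is dense, so every linear region of the
  combination contains one of them.
\end{proof}

\section{Conclusion}
The linear regions of a rectifier layer and the independent sets of its weight
vectors are the two ends of a chain of $m$ exchanges. No exchange lowers the
count, and in general position none raises it, which proves the main theorem
of~\cite{ChMa18} together with its equality case. For maxout layers, ordering the
regions by distance reduces the sharp bound to Helly's theorem and a dimension
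count.

\begin{thebibliography}{99}

\bibitem{Alon83} N.~Alon.
On the density of sets of vectors.
\emph{Discrete Math.}, 46:199--202, 1983.

\bibitem{BCDK26} H.-J.~Bandelt, V.~Chepoi, A.~Dress, and J.~Koolen.
Geometry of ample/lopsided sets.
arXiv:2603.27835, 2026.

\bibitem{Buck43} R.~C.~Buck.
Partition of space.
\emph{Amer. Math. Monthly}, 50:541--544, 1943.

\bibitem{ChMa18} V.~Charisopoulos and P.~Maragos.
A tropical approach to neural networks with piecewise linear activations.
arXiv:1805.08749, 2018 (revised version).

\bibitem{DSS14} A.~Daniely and S.~Shalev-Shwartz.
Optimal learners for multiclass problems.
In \emph{Conference on Learning Theory}, 2014. arXiv:1405.2420.

\bibitem{Fra83} P.~Frankl.
On the trace of finite sets.
\emph{J. Combin. Theory Ser. A}, 34:41--45, 1983.

\bibitem{GaWe94} B.~G\"artner and E.~Welzl.
Vapnik--Chervonenkis dimension and (pseudo-)hyperplane arrangements.
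\emph{Discrete Comput. Geom.}, 12:399--432, 1994.

\bibitem{GriStu93} P.~Gritzmann and B.~Sturmfels.
Minkowski addition of polytopes: computational complexity and applications to
Gr\"obner bases.
\emph{SIAM J. Discrete Math.}, 6:246--269, 1993.

\bibitem{HMMS26} S.~Hanneke, Q.~Meng, S.~Moran, and A.~Shaeiri.
An optimal Sauer lemma over $k$-ary alphabets.
arXiv:2604.12952, 2026.

\bibitem{Kab20} Z.~Kabluchko.
An identity for the coefficients of characteristic polynomials of hyperplane
arrangements.
arXiv:2008.06719, 2020.

\bibitem{Law83} J.~Lawrence.
Lopsided sets and orthant-intersection by convex sets.
\emph{Pacific J. Math.}, 104:155--173, 1983.

\bibitem{LoPa18} D.~Lofano and G.~Paolini.
Euclidean matchings and minimality of hyperplane arrangements.
arXiv:1809.02476, 2018.

\bibitem{Mat02} J.~Matou\v{s}ek.
\emph{Lectures on Discrete Geometry}.
Springer, 2002.

\bibitem{MPC14} G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio.
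On the number of linear regions of deep neural networks.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{MRZ22} G.~Mont\'ufar, Y.~Ren, and L.~Zhang.
Sharp bounds for the number of regions of maxout networks and vertices of
Minkowski sums.
\emph{SIAM J. Appl. Algebra Geom.}, 6, 2022. arXiv:2104.08135.

\bibitem{Mor12} S.~Moran.
Shattering-extremal systems.
arXiv:1211.2980, 2012.

\bibitem{Paj85} A.~Pajor.
\emph{Sous-espaces $\ell_1^n$ des espaces de Banach}.
Hermann, 1985.

\bibitem{SSYZ12} R.~Samei, P.~Semukhin, B.~Yang, and S.~Zilles.
Sauer's bound for a notion of teaching complexity.
In \emph{Algorithmic Learning Theory}, 2012.

\bibitem{Sch01} L.~Schl\"afli.
\emph{Theorie der vielfachen Kontinuit\"at}.
Written 1850--1852, published 1901.

\bibitem{Zas75} T.~Zaslavsky.
Facing up to arrangements: face-count formulas for partitions of space by
hyperplanes.
\emph{Mem. Amer. Math. Soc.}, no.~154, 1975.

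\end{thebibliography}

\end{document}
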